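# PORTFOLIO CHOICE WITH CONTAGIOUS JUMPS: A NEAR-OPTIMAL SOLUTION FOR GRANULAR MARKETS

Claude

*Autonomous unpublished manuscript*

We study an investor with power utility of terminal wealth, risk aversion $\gamma>1$ and compact position limits, who trades any number of assets with mutually exciting jumps. The excitation network and its memory are arbitrary. Call the market $\varepsilon$-granular if no single jump raises an intensity by more than a fraction $\varepsilon$ of its baseline, with a similar bound for drifts. We show that a deterministic plan, given by a pair of integral equations, comes within $3\varepsilon M/(2(\gamma-1))$ of the optimal log certainty equivalent. Here $M$ is the expected number of jumps in a stress scenario produced by the same equations. The equations also give every optimal hedging term, with an explicit error bound. With $n$ assets, interactions of order $1/n$ and a smoothness condition, re-solving them over time loses only $O(\log n/n)$, while the myopic rule can lose order $n$. Over all $\varepsilon$-granular markets, improving the error $\varepsilon M$ by more than a constant factor is NP-hard.

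## 1. Introduction

Large price moves arrive in clusters. A jump in one market makes jumps in other markets more likely for some time afterwards [see Aït-Sahalia, Cacho-Diaz and Laeven (2015)]. An investor who holds many assets must therefore consider both the loss caused by a jump and the losses that it may set off.

Aït-Sahalia, Cacho-Diaz and Hurd (2009) solved the portfolio problem for any number of assets in a factor model where contagion takes the form of simultaneous Lévy jumps. They asked whether optimal portfolios take a simple form in large markets, and they left self-exciting jumps for future work. Aït-Sahalia and Hurd (2016) solved the self-exciting problem for the log investor, who does not hedge. For power utility they found, by a formal argument, that the investor behaves as if the intensities were distorted. Their distortion depends on the solution of a nonlinear, nonlocal equation with one state variable per source of jumps. Later treatments also work with the full state of the contagion,[^1] which is out of reach when thousands of firms each have their own jumps.

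[^1]: Shen and Zou (2022) solve the mean-variance problem in terms of a nonlocal partial differential equation. Sun, Wang and Yan (2026) treat default contagion by a recursion over all default states. For general controlled Hawkes jump-diffusions, Li, Wang and Xi (2026) establish dynamic programming, Khabou and Talbi (2025) give Markov approximations of general kernels, and Bielecki, Mastrolia and Yan (2026) study reinforcement learning.

We show that the state variables can be removed when each single jump has a small effect on each intensity. The total strength of contagion is unrestricted. The dynamic problem is replaced by a convex deterministic one, whose first-order conditions are the two integral equations (9). There are four results.

1. The best deterministic plan is within $3\varepsilon M/(2(\gamma-1))$ of the best dynamic strategy (Theorem 1). The constant does not depend on the number of assets, the network, the covariance matrix, the jump sizes or the horizon.
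2. The same equations give the optimal distortion of each intensity, at every date and after every history. For distortions of bounded size, the error vanishes when $\varepsilon$ and $\varepsilon\sqrt M$ do (Theorem 2).
3. With $n$ assets and interactions of order $1/n$, the plan loses $O(1)$ in log certainty equivalent. Under a smoothness condition, revising it continuously reduces the loss to $O(\log n/n)$ (Theorem 3). The myopic rule can lose order $n$, even though the intensities become deterministic in the limit.
4. It is NP-hard to approximate the optimal value within a small constant times $\varepsilon M$. When $\varepsilon\sqrt M$ is merely bounded, it is NP-hard even to find the sign of an optimal position (Theorem 4).

The argument has an economic reading. To an investor with a fixed plan, a whole cascade is equivalent to one compound jump, so expected utility is explicit. An investor with $\gamma>1$ also behaves like a log investor facing an adversary who pays an entropy cost to change probabilities. In a granular market the adversary loses little by choosing Poisson jumps, and against Poisson jumps there is no gain from reacting.

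Several tools come from earlier work. The cascade representation is due to Hawkes and Oakes (1974). The probability under which a power investor becomes myopic, and the related duality bounds, are used as in Guasoni and Robertson (2012). Lacker, Mukherjee and Yeung (2022) show how convexity controls mean-field approximations of log-concave measures on $\mathbb R^n$. Deterministic approximations of stochastic and risk-sensitive control go back to Fleming (1971) and Whittle (1990); see also Dupuis, Laschos and Ramanan (2018) and Moehle (2021). Our use of Hadamard matrices follows Charikar, Newman and Nikolov (2011).

Section 2 sets up the model and characterizes the exact optimum. Section 3 treats deterministic plans, Section 4 hedging demands, and Section 5 markets with many assets. Section 6 proves the hardness results, and Section 7 concludes.

## 2. The contagion model

### 2.1. Returns and intensities

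The horizon is $T<\infty$, and the riskless asset is the numeraire. The $n$ risky prices satisfy $dS_{i,t}/S_{i,t-}=dY_{i,t}$, where

$$dY_t=R_t\,dt+\sigma\,dW_t+\sum_{l=1}^m Z_{l,t}\,dN_{l,t}.\tag{1}$$

The Brownian motion $W$ is independent of the jumps, and $\Sigma=\sigma\sigma'$ is nonsingular. We write $Y^c$ for the first two terms of $Y$ and $|x|_A^2=x'Ax$. The counting processes $N_l$ have no common jumps. Each jump of type $l$ carries an independent return vector with law $\nu_l$, compactly supported in $(-1,\infty)^n$. A type may thus move one asset, many assets or none.

Let $\lambda_t$ be the vector of intensities and $\zeta_t=(\lambda_t,R_t)$. We assume

$$\zeta_t=\xi(t)+\sum_{l=1}^m\int_{(0,t)}g_l(t-s)\,dN_{l,s},\qquad \xi=(b,\rho),\quad g_l=(h_l,k_l).\tag{2}$$

The functions $\xi$ and $g_l$ are continuous, with $b_j>0$ and $h_l=(h_{jl})_j\ge0$. The kernel $k_l$ lets risk premia respond to jumps. We put $g_l(t)=g_l(0)$ for $t<0$ and $g_l^t=g_l(\cdot-t)$.

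By Hawkes and Oakes (1974), the jumps can be generated as follows. Original jumps of type $j$ arrive at the Poisson rate $b_j$. Every jump of type $l$ at time $s$ independently triggers jumps of type $j$ at the Poisson rate $h_{jl}(t-s)$, $t>s$. A jump and its descendants up to $T$ form a *cascade*. Generation $i$ has expected size at most $C^i/i!$, so cascades are finite.

We work on the path space of $(Y,N)$. Markets that differ only in $\xi$ and $g$ have equivalent laws, with the usual Girsanov densities. Indeed, this holds up to the $i$th jump for every $i$, and no such market explodes.

**DEFINITION.** The market is *$\varepsilon$-granular* if, for all $j,l$ and $s,t\in[0,T]$,

$$h_{jl}(t)\le\varepsilon\,b_j(s)\qquad\text{and}\qquad\int_0^T|k_l|^2_{\Sigma^{-1}}\,dt\le\varepsilon .$$

### 2.2. Wealth and preferences

A strategy is a predictable process of portfolio weights $\omega_t\in\mathcal K$. The set $\mathcal K$ is compact and convex and contains $0$. We assume $1+\omega'z>0$ for $\omega\in\mathcal K$ and $z$ in the support of any $\nu_l$.

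Wealth solves $dX_t=X_{t-}\omega_t'dY_t$ with $X_0=1$. Throughout, $\gamma>1$ and $a=\gamma-1$. The investor maximizes the log certainty equivalent

$$\mathcal C(\omega)=-\frac1a\log E[X_T^{-a}],\qquad\mathcal C^*=\sup_\omega\mathcal C(\omega).$$

A loss of $\ell$ in $\mathcal C$ is equivalent to giving up the fraction $1-e^{-\ell}$ of initial wealth. The explicit formula for $\log X_T$ gives

$$\log X_T^{(\omega+\tilde\omega)/2}\ge\tfrac12\log X_T^{\omega}+\tfrac12\log X_T^{\tilde\omega}+\tfrac18\int_0^T|\omega-\tilde\omega|_\Sigma^2\,dt.\tag{3}$$

### 2.3. The instantaneous problem

Let $\varphi_l(\omega)=\int(1+\omega'z)^{-a}\nu_l(dz)$. For $\zeta=(\lambda,R)$ with $\lambda>0$ and $p\in\mathbb R^m$, set

$$H(\omega;\zeta,p)=-a\omega'R+\frac{a\gamma}2|\omega|_\Sigma^2+\sum_l\lambda_l\big(\varphi_l(\omega)e^{p_l}-1\big).\tag{4}$$

Let $\mathcal H(\zeta,p)$ be the minimum over $\mathcal K$ and $\Omega(\zeta,p)$ the unique minimizer, which is continuous. Then $\Omega$ is the optimal portfolio in a Lévy market with intensities $\lambda_le^{p_l}$. Apart from the position limits, this is the problem studied by Aït-Sahalia, Cacho-Diaz and Hurd (2009). We call $p_l$ a *hedging term*.

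Each $\varphi_l$ is log-convex, so $H$ is jointly convex in $(\omega,p)$. It is affine in $\zeta$. Hence $\mathcal H$ is convex in $p$ and concave in $\zeta$. By the envelope theorem,

$$\mathcal H_\zeta=(y-\mathbf 1,-a\Omega),\qquad\mathcal H_{p_l}=\lambda_ly_l,\qquad\text{where }y_l=\varphi_l(\Omega)e^{p_l}.$$

**LEMMA 1.** *Let $p_t$ be predictable and locally bounded, and let $X$ be the wealth of $\omega_t=\Omega(\zeta_t,p_t)$. Then*

$$D_t=X_t^{-a}\exp\Big(\sum_l\int_0^tp_{l,s}\,dN_{l,s}-\int_0^t\mathcal H(\zeta_s,p_s)\,ds\Big)$$

*is a local martingale, and $D\tilde X/X$ is a supermartingale for every wealth process $\tilde X$. If $D$ is a martingale, then under $D_T\,dP$ the intensity of $N_l$ is $\mathcal H_{p_l}(\zeta_t,p_t)$ and the drift of $Y^c$ is $R_t-a\Sigma\omega_t$.*

PROOF. By Itô's formula, the relative drift of $D$ is $H(\omega;\zeta,p)-\mathcal H(\zeta,p)=0$. That of the positive process $D\tilde X/X$ is

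$$(\tilde\omega-\omega)'\Big(R-\gamma\Sigma\omega+\sum_l\lambda_le^{p_l}\int z(1+\omega'z)^{-\gamma}\nu_l(dz)\Big)=-\frac1a(\tilde\omega-\omega)'\nabla_\omega H\le0 .$$

The last statement is Girsanov's theorem. ∎

### 2.4. The exact optimum

The state at time $t$ is the curve

$$\xi_t(s)=\xi(s)+\sum_l\int_{(0,t]}g_l(s-r)\,dN_{l,r},\qquad t\le s\le T.$$

After $t$, the market has the form (1)–(2) with baseline $\xi_t$, and it remains $\varepsilon$-granular if it was so initially. For the market started at $t$ with baseline $\eta$, let

$$u(t,\eta)=\log\inf_\omega E[(X_T/X_t)^{-a}].$$

The next result is a verification theorem of standard type [compare Nutz (2012)]. We give a direct proof because the state is a curve and the intensities are unbounded.

**PROPOSITION 1.** *The function $u$ is finite. Up to null sets, the unique optimal strategy is*

$$\omega_t^*=\Omega\big(\zeta_t,p^*(t,\xi_{t-})\big),\qquad p_l^*(t,\eta)=u(t,\eta+g_l^t)-u(t,\eta).\tag{5}$$

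*Let $Q^*$ have density proportional to $(X_T^*)^{-a}$. Then $E_{Q^*}[X_T/X_T^*]\le1$ for every wealth process $X$.*

PROOF. Put $f_0=0$. For $i\ge1$, define $f_i$ by $f_i(T,\eta)=1$ and, with $(\lambda,R)=\eta(t)$,

$$-\partial_tf_i(t,\eta)=\min_{\omega\in\mathcal K}\Big\{\Big(-a\omega'R+\frac{a\gamma}2|\omega|_\Sigma^2-\sum_l\lambda_l\Big)f_i(t,\eta)+\sum_l\lambda_l\varphi_l(\omega)f_{i-1}(t,\eta+g_l^t)\Big\}.$$

For each $\eta$ this is a scalar Lipschitz differential equation, and $f_i$ is continuous by induction. The right side is increasing in $f_{i-1}$. The choice $\omega=0$ shows that $1$ is a supersolution. By comparison, $0<f_1\le f_2\le\dots\le1$. The limit $f$ satisfies the integrated equation with $f$ on both sides.

Let $\bar N_t$ be the total number of jumps. For any strategy, Itô's formula shows that $X_t^{-a}f_{(i-\bar N_t)^+}(t,\xi_t)$ is a local submartingale. Its supremum is integrable, since all coefficients are bounded before the $i$th jump. Hence $f_i(0,\xi)\le E[X_T^{-a}]$, and so $f(0,\xi)\le E[X_T^{-a}]$.

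For the strategy (5) with $\log f$ in place of $u$, the process $X_t^{-a}f(t,\xi_t)$ is a positive local martingale. Therefore $E[X_T^{-a}]\le f(0,\xi)$. The same argument applies from any $(t,\eta)$, so $f=e^u$ and (5) is optimal. Uniqueness follows from (3).

Finally, $(1-s)X^*+sX$ is a wealth process for $0\le s\le1$. The quotient $s^{-1}[((1-s)X_T^*+sX_T)^{-a}-(X_T^*)^{-a}]$ therefore has nonnegative mean. It is bounded above by a multiple of $(X_T^*)^{-a}$ at $s=1/2$, and it decreases to $-a(X_T^*)^{-\gamma}(X_T-X_T^*)$ as $s\downarrow0$. Monotone convergence gives the last claim. ∎

## 3. Deterministic plans

### 3.1. A cascade as a single jump

A *plan* is a deterministic strategy. Write $\langle\cdot,\cdot\rangle$ for the inner product of vector functions in $L^2[0,T]$, and define the adjoint operators

$$(G\mu)(t)=\sum_l\int_0^tg_l(t-s)\mu_l(s)\,ds,\qquad(G^\dagger q)_l(t)=\int_t^Tg_l(s-t)'q(s)\,ds .$$

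Under a plan $\omega$, a jump of type $j$ at time $s$ with return $Z$ multiplies $X_T^{-a}$ by

$$(1+\omega(s)'Z)^{-a}\exp\Big(-a\int_s^T\omega(r)'k_j(r-s)\,dr\Big).$$

Let $y_l(t)\in(0,\infty]$ be the expected product of these factors over a cascade started by a jump of type $l$ at time $t$. Apply the exponential formula for Poisson processes, first to the children of that jump and then to the original jumps. This gives

$$y_l=\varphi_l(\omega)e^{p_l},\qquad p=G^\dagger q,\qquad q=(y-\mathbf 1,-a\omega),\tag{6}$$

$$\Phi(\omega):=\log E[X_T^{-a}]=\langle\xi,q\rangle+\frac{a\gamma}2\int_0^T|\omega|_\Sigma^2\,dt=\int_0^TH(\omega;\xi,p)\,dt.\tag{7}$$

The function $q$ does not depend on $\xi$. Thus, for a fixed plan, $\Phi$ is affine in the baseline.

Iterating (6) from $y=0$ gives the contribution of cascades with at most $i$ generations. So $y$ is the smallest nonnegative solution of (6). By Gronwall's inequality, (6) has at most one bounded solution, and a bounded solution must therefore equal $y$. Moreover,

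$$\Phi(\omega)<\infty\quad\Longrightarrow\quad p\text{ is continuous and }y\text{ is bounded},\tag{8}$$

because $b$ is bounded away from zero, so that $\Phi(\omega)<\infty$ makes $y$ integrable.

### 3.2. The best plan and its loss

Consider the system

$$\bar\zeta=\xi+G\,\mathcal H_p(\bar\zeta,p),\qquad p=G^\dagger\,\mathcal H_\zeta(\bar\zeta,p)\tag{9}$$

for functions of time $\bar\zeta=(\bar\lambda,\bar R)$ and $p$. Given a solution, put

$$\bar\omega=\Omega(\bar\zeta,p),\qquad q=\mathcal H_\zeta(\bar\zeta,p)=(y-\mathbf 1,-a\bar\omega),\qquad\mu_l=\bar\lambda_ly_l,\qquad M=\sum_l\int_0^T\mu_l\,dt .$$

The first equation describes a stress scenario in which jumps arrive at the rates $\mu_l$. The second charges each jump for the cascade it starts.

**THEOREM 1.** (i) *System (9) has exactly one continuous solution with $\bar\lambda>0$, and $\bar\omega$ is the unique best plan.*

(ii) *If the market is $\varepsilon$-granular, then*

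$$0\le\mathcal C^*-\mathcal C(\bar\omega)\le\frac{3\,\varepsilon M}{2(\gamma-1)} .$$

(iii) *Let $B=\sum_j\int_0^Tb_j\,dt$, $\bar h=\max_{l,t}\sum_jh_{jl}(t)$ and $\kappa=\max_l\sum_j\int_0^Th_{jl}\,dt$. Then*

$$M\le2\big(B+a\,\mathcal C(\bar\omega)\big)e^{2\bar hT}.$$

*If $\kappa<1$, the factor $e^{2\bar hT}$ may be replaced by $(1-\sqrt\kappa)^{-2}$.*

PROOF OF (i). By (3) and Hölder's inequality, $\Phi$ is strictly convex where it is finite. By Fatou's lemma it is lower semicontinuous in $L^2$. Plans form a weakly compact convex set and $\Phi(0)=0$, so there is a unique minimizer.

Take any plan with $\Phi(\omega)<\infty$. By (8), $y$ is bounded. The linearization of (6) is the identity minus a Volterra operator, and so is invertible. By the implicit function theorem, the bounded solution persists and depends differentiably on $\omega\in L^\infty$.

Define $\bar\zeta$ and $\mu$ by the linear Volterra equation $\bar\zeta=\xi+G\mu$, $\mu_l=\bar\lambda_ly_l$. Its solution is continuous, with $\bar\lambda\ge b$. A variation $\delta\omega$ gives

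$$\langle\xi,\delta q\rangle=\langle\bar\zeta,\delta q\rangle-\langle\mu,\delta p\rangle,\qquad\delta y_l=y_l\,\delta p_l+e^{p_l}\nabla\varphi_l'\delta\omega .$$

The terms in $\delta p$ cancel, leaving $\delta\Phi=\int\nabla_\omega H(\omega;\bar\zeta,p)'\delta\omega\,dt$. By convexity, the plan is optimal exactly when $\omega=\Omega(\bar\zeta,p)$ almost everywhere. So the minimizer yields a solution of (9). Conversely, any continuous solution of (9) gives a bounded solution of (6) that satisfies this condition, and hence gives the minimizer.

PROOF OF (ii). Write $\bar u=\Phi(\bar\omega)$, and let $\bar X$ be the wealth of $\bar\omega$. Let $\bar P$ be the law of the market with baseline $\bar\zeta$ and no excitation. Apply Lemma 1 in that market with the function $p$, and put $dQ=D_T\,d\bar P$.

Under $Q$ the $N_l$ are independent Poisson processes with rates $\mu_l$. Hence $E_Q\zeta_t=\bar\zeta(t)$ by (9). For any strategy,

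$$E[X_T^{-a}]=E_Q\Big[\Big(\frac{X_T}{\bar X_T}\Big)^{-a}\cdot\frac{\bar X_T^{-a}}{D_T}\cdot\frac{dP}{d\bar P}\Big].\tag{10}$$

We compute the mean logarithm of each factor.

By Lemma 1, under $Q$ the ratio $X/\bar X$ is the stochastic exponential of a process with bounded coefficients and nonpositive drift. Therefore

$$E_Q\log(X_T/\bar X_T)\le-\frac12E_Q\int_0^T|\omega-\bar\omega|_\Sigma^2\,dt.\tag{11}$$

For the second factor, (9) gives $\langle\mu,p\rangle=\langle\bar\zeta-\xi,q\rangle$. Hence

$$E_Q\log(\bar X_T^{-a}/D_T)=\int_0^T\mathcal H(\bar\zeta,p)\,dt-\langle\mu,p\rangle=\bar u.\tag{12}$$

For the third,

$$\log\frac{dP}{d\bar P}=\sum_j\int\log\frac{\lambda_j}{\bar\lambda_j}\,dN_j-\sum_j\int(\lambda_j-\bar\lambda_j)\,dt+\int(R-\bar R)'\Sigma^{-1}(dY^c-\bar R\,dt)-\frac12\int|R-\bar R|^2_{\Sigma^{-1}}dt .$$

The two middle terms have $Q$-mean zero, since $\zeta-\bar\zeta$ is centered and the drift of $Y^c$ is deterministic. So $E_Q\log(dP/d\bar P)=-\Delta$, where

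$$\Delta=\sum_j\int_0^T\mu_j\,E_Q\log\frac{\bar\lambda_j}{\lambda_j}\,dt+\frac12\sum_l\int_0^T\!\!\int_0^t\mu_l(s)\,|k_l(t-s)|^2_{\Sigma^{-1}}\,ds\,dt .$$

The second sum is at most $\varepsilon M/2$. For the first we use the Mecke formula [Last and Penrose (2018), Theorem 4.1]. It says that the mean of a sum over Poisson points is the intensity integral of the mean with one point added. Since $h_{jl}\le\varepsilon\lambda_{j,t}$,

$$1=E_Q\frac{b_j(t)}{\lambda_{j,t}}+\sum_l\int_0^t\mu_l(s)\,E_Q\frac{h_{jl}(t-s)}{\lambda_{j,t}+h_{jl}(t-s)}\,ds\ \ge\ \frac1{1+\varepsilon}\,E_Q\frac{\bar\lambda_j(t)}{\lambda_{j,t}} .$$

Thus $E_Q\log(\bar\lambda_j/\lambda_j)\le\log(1+\varepsilon)$, and $\Delta\le3\varepsilon M/2$. Jensen's inequality in (10) now gives, for every strategy,

$$\mathcal C(\omega)\le\mathcal C(\bar\omega)+\frac{3\varepsilon M}{2a}-\frac12E_Q\int_0^T|\omega-\bar\omega|_\Sigma^2\,dt.\tag{13}$$

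PROOF OF (iii). Taking $\omega=0$ in (11) gives $E_Q\log\bar X_T\ge0$. By (12), the relative entropy $E_Q\log D_T$ is then at most $-\bar u$. It dominates the relative entropy of the laws of $N$ alone, which is

$$\sum_l\int_0^T\big(\mu_l\log(\mu_l/\bar\lambda_l)-\mu_l+\bar\lambda_l\big)\,dt .$$

Since $x\log x-x+1\ge(\sqrt x-1)^2$, we obtain

$$\sum_l\int_0^T\Big(\sqrt{\mu_l}-\sqrt{\bar\lambda_l}\Big)^2dt\le a\,\mathcal C(\bar\omega).\tag{14}$$

So $M(t)=\sum_l\int_0^t\mu_l\,ds$ satisfies $M(t)\le2B+2a\mathcal C(\bar\omega)+2\bar h\int_0^tM(s)\,ds$, and Gronwall's inequality gives the first bound. The triangle inequality in (14) gives $\sqrt M\le\sqrt{B+\kappa M}+\sqrt{a\mathcal C(\bar\omega)}$, which gives the second. ∎

## 4. Hedging demands

A good approximation of the value need not give a good approximation of the portfolio. In this model it does.

Solve (9) for the market started at $(t,\eta)$. Let $\bar u(t,\eta)$ be the minimal $\Phi$, and let $\hat p(t,\eta)$ be the initial value of $p$. Thus $\hat p_l=\langle g_l^t,q\rangle$, with the inner product taken over $[t,T]$. The *rolling plan* is

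$$\hat\omega_t=\Omega\big(\zeta_t,\hat p(t,\xi_{t-})\big).\tag{15}$$

It differs from the exact optimum (5) only in using $\hat p$ for $p^*$.

**THEOREM 2.** *Let the market be $\varepsilon$-granular with $0<\varepsilon\le1/2$. Fix $t<T$ and any possible state $\eta$ at time $t$. Let $y$ and $M$ be those of the market started at $(t,\eta)$, and put $d_l=\sum_j\int_t^Th_{jl}(s-t)y_j(s)\,ds$. Then, for every $l$, we have $d_l\le\varepsilon M$ and*

$$|p_l^*(t,\eta)-\hat p_l(t,\eta)|\le\big(3\varepsilon\sqrt M+2\varepsilon\big)(1+d_l)+26\,\varepsilon^2M .$$

The number $d_l$ measures the size of the distortion. For example, $d_l\le\hat p_l+\kappa$ when $k_l=0$.

PROOF. We may take $t=0$ and $\eta=\xi$. The bound on $d_l$ follows from $h_{jl}\le\varepsilon\bar\lambda_j$.

For $\theta\in\mathbb R^2$ with $\theta_1\ge-1/(2\varepsilon)$, the baseline $\xi^\theta=\xi+(\theta_1h_l,\theta_2k_l)$ has positive intensities. Put

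$$\Gamma(\theta)=\bar u+\langle\xi^\theta-\xi,q\rangle-u(0,\xi^\theta).$$

By (7), the first two terms are the value of $\Phi$ for the plan $\bar\omega$ in the market $\xi^\theta$. Hence $\Gamma\ge0$. Also

$$\hat p_l-p_l^*=\Gamma(1,1)-\Gamma(0,0).$$

Let $e$ be whichever of these two points has the smaller value of $\Gamma$. Theorem 1 gives $\varepsilon\Gamma(e)\le s^2$, where $s=\varepsilon\sqrt{3M/2}$.

We next bound $\Gamma$ from above near $e$. Let $X^*$, $Q^*$, $\lambda$ and $W$ refer to the market $\xi^e$. For $|\theta_1|\le1/(2\varepsilon)$, the density $\Lambda$ of the market $\xi^{e+\theta}$ with respect to this market satisfies

$$\log\Lambda=\sum_j\int\log\Big(1+\theta_1\frac{h_{jl}}{\lambda_j}\Big)dN_j-\theta_1\sum_j\int h_{jl}\,dt+\theta_2\int k_l'\Sigma^{-1}\sigma\,dW-\frac{\theta_2^2}2\int|k_l|^2_{\Sigma^{-1}}dt .$$

Let $X$ be optimal in the market $\xi^{e+\theta}$. Hölder's inequality and Proposition 1 give

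$$\exp\big(u(0,\xi^{e+\theta})-u(0,\xi^e)\big)=E_{Q^*}\big[\Lambda\,(X_T/X_T^*)^{-a}\big]\ge\big(E_{Q^*}\Lambda^{1/\gamma}\big)^\gamma.\tag{16}$$

The choices $\theta=(1,0)$ and $\theta=(0,\pm1)$ in (16) show that

$$A=E_{Q^*}\sum_j\int\frac{h_{jl}}{\lambda_j}\,dN_j$$

is finite and that the Brownian integral is $Q^*$-integrable. Now apply Jensen's inequality in (16). Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $h_{jl}/\lambda_j\le\varepsilon$. For a real number $A'$ that does not depend on $\theta$, we obtain

$$0\le\Gamma(e+\theta)\le\Gamma(e)+(d_l-A)\theta_1+A'\theta_2+\varepsilon A\theta_1^2+\frac\varepsilon2\theta_2^2.\tag{17}$$

Minimizing over $\theta_2$ with $\theta_1=0$ gives $|A'|\le\sqrt2\,s$. Taking $\theta_2=0$ and $\theta_1=\pm(2\varepsilon+\varepsilon\sqrt A/s)^{-1}$ gives

$$|d_l-A|\le2s^2+2s\sqrt A,\qquad\text{and hence}\qquad\sqrt A\le\sqrt{d_l}+3s .$$

Finally, choose $\theta=\pm(1,1)$ in (17) so that $e+\theta$ is the other of the two points. Then

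$$|p_l^*-\hat p_l|\le|d_l-A|+|A'|+\varepsilon A+\frac\varepsilon2\le17s^2+s\big(2\sqrt{d_l}+\sqrt2\big)+\varepsilon\Big(2d_l+\frac12\Big).$$

The stated bound follows from $2\sqrt{d_l}\le1+d_l$. ∎

## 5. Markets with many assets

### 5.1. Interactions of order $1/n$

Fix $T$ and $\gamma$, and consider a sequence of markets with $n\to\infty$. Constants in this section do not depend on $n$.

**ASSUMPTION 1.** For some $C_0$:

- the entries of $ng_l$ are bounded by $C_0$ and are $C_0$-Lipschitz in time;
- $m\le C_0n$, $\ C_0^{-1}\le b_j\le C_0$ and $|\rho_i|\le C_0$;
- $\Sigma\succeq C_0^{-1}I$, $\ \mathcal K\subset[-C_0,C_0]^n$ and $\sum_l\int|z|_1\,\nu_l(dz)\le C_0n$.

No symmetry is assumed, and the networks need not converge. The assumption allows a sector economy with common Brownian factors and sector-wide Poisson jumps, together with contagious jumps of individual firms.

Under Assumption 1 we may take $\varepsilon=C/n$. The entries of $E\zeta_t$ are bounded, by Gronwall's inequality. Hence $\mathcal C(\bar\omega)\le E\log\bar X_T\le Cn$, and Theorem 1(iii) gives $M\le Cn$. The assumption persists, with a larger constant, after $O(n)$ jumps. Theorems 1 and 2 therefore give, for large $n$,

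$$\mathcal C^*-\mathcal C(\bar\omega)\le C,\qquad\max_l|p_l^*-\hat p_l|\le Cn^{-1/2}.\tag{18}$$

The second bound is uniform over dates and over histories with at most a fixed multiple of $n$ jumps.

### 5.2. A vanishing loss

The rolling plan removes the bounded loss in (18), provided the instantaneous problem is smooth along the stress scenario.

**ASSUMPTION 2.** On sup-norm balls of a fixed radius around the points $(\bar\zeta(t),p(t))$, the map $\nabla\mathcal H$ is $C^2$. As a map from $\ell^\infty$ to $\ell^\infty$, it and its first two derivatives are bounded uniformly in $n$ and $t$.

For example, suppose that $\Sigma$ is diagonal, $m=n$, and type $i$ moves only asset $i$. Let $\mathcal K$ be a box, let the jumps be uniformly bounded, and let $1+\omega'z$ be uniformly positive. Then $\mathcal H$ is a sum of one-asset terms, and Assumption 2 holds whenever $\bar\omega$ stays a fixed distance from the faces of the box.

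**THEOREM 3.** *Under Assumptions 1 and 2, the rolling plan (15) satisfies*

$$\mathcal C^*-\mathcal C(\hat\omega)=O\Big(\frac{\log n}n\Big).$$

PROOF. *Step 1: a duality bound.* We first show that $\hat p$ is continuous. As $(t,\eta)$ varies over a convergent sequence, $\bar u\le0$ bounds $y$ in $L^1$. The solutions $(\bar\zeta,p)$ are then bounded and equicontinuous. Every limit solves (9), so uniqueness gives continuity.

Next we claim that

$$\partial_t\bar u(t,\eta)=-\mathcal H\big(\eta(t),\hat p(t,\eta)\big).\tag{19}$$

In the last expression of (7), the integrand at time $s$ depends only on the plan from $s$ on. Let $t<t'$. Restricting the best plan for $t$ to $[t',T]$ gives

$$\bar u(t,\eta)-\bar u(t',\eta)\ge(t'-t)\big(\mathcal H(\eta(t),\hat p(t,\eta))+o(1)\big).$$

For the reverse inequality, extend the best plan for $t'$ to $[t,t')$ by its initial value. The solution of (6) extends over this short interval with $p=\hat p(t',\eta)+o(1)$. This proves (19).

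Now define

$$c_l(t,\eta)=\hat p_l(t,\eta)-\big[\bar u(t,\eta+g_l^t)-\bar u(t,\eta)\big],\qquad\Theta=\sum_l\int_0^Tc_l(t,\xi_{t-})\,dN_{l,t}.$$

We have $c_l\ge0$, since the best plan for $\eta$ can also be used for $\eta+g_l^t$. Let $D$ be the process of Lemma 1 for the rolling plan. Summing the changes of $\bar u(t,\xi_t)$ along a path, with (19), gives $\hat X_T^{-a}=D_Te^{\bar u-\Theta}$.

Since $E[D_TX_T^*/\hat X_T]\le1$, Hölder's inequality gives $E[(X_T^*)^{-a}]\ge e^{\bar u}(E[D_Te^{-\Theta/\gamma}])^\gamma$. Hence

$$a\big(\mathcal C^*-\mathcal C(\hat\omega)\big)\le\log E\big[D_Te^{-\Theta}\big]-\gamma\log E\big[D_Te^{-\Theta/\gamma}\big].\tag{20}$$

It remains to show that $\Theta$ is nearly constant.

*Step 2: stability of (9).* Put $\bar\xi_t(s)=\xi(s)+\sum_l\int_0^tg_l(s-r)\mu_l(r)\,dr$. The restriction of $(\bar\zeta,p)$ to $[t,T]$ solves (9) for $(t,\bar\xi_t)$. The linearized system at this solution, with data $f=(f_1,f_2)$, is

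$$x=f_1+G\,\delta\mu,\qquad w=f_2+G^\dagger\delta q,$$

where $\delta\mu=\mathcal H_{p\zeta}x+\mathcal H_{pp}w$ and $\delta q=\mathcal H_{\zeta\zeta}x+\mathcal H_{\zeta p}w$. Since $G$ and $G^\dagger$ are adjoint,

$$\langle w,\mathcal H_{pp}w\rangle+\langle x,-\mathcal H_{\zeta\zeta}x\rangle=\langle f_2,\delta\mu\rangle-\langle f_1,\delta q\rangle .$$

Both terms on the left are nonnegative. The Hessian is symmetric and bounded on $\ell^\infty$, and hence bounded on $\ell^2$. So

$$\|\mathcal H_{pp}w\|_2^2+\|\mathcal H_{\zeta\zeta}x\|_2^2\le C\|f\|_2\,\|(x,w)\|_2 .$$

Gronwall's inequality, forward for $x$ and backward for $w$, gives

$$\|(x,w)\|_2\le C\big(\|f\|_2+\|\mathcal H_{pp}w\|_2+\|\mathcal H_{\zeta\zeta}x\|_2\big).$$

Together these yield $\|(x,w)\|_2\le C\|f\|_2\le C\sqrt n\,\|f\|_\infty$. The operators $G$ and $G^\dagger$ map $L^2$ to $L^\infty$ with norm $O(n^{-1/2})$. Hence $\|(x,w)\|_\infty\le C\|f\|_\infty$.

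On continuous functions, the linearized operator is the identity minus a compact operator. By the Fredholm alternative it is invertible, with a uniformly bounded inverse. The inverse function theorem now gives $r>0$, independent of $n$ and $t$, such that the solution of (9) is $C^2$ in $\eta$ on the ball $\|\eta-\bar\xi_t\|_\infty<2r$. Its first two derivatives are uniformly bounded in sup norm, and so are those of $q=q(\eta)$.

The concave function $\bar u(t,\cdot)$ has the continuous supergradient $q$. Therefore

$$c_l(t,\eta)=-\int_0^1\big\langle g_l^t,\ q(\eta+\theta g_l^t)-q(\eta)\big\rangle\,d\theta .$$

Here $\|g_l^t\|_1\le C$ and $\|g_l^t\|_\infty\le C/n$. For large $n$ and $\|\eta-\bar\xi_t\|_\infty\le r$, we conclude that

$$c_l(t,\eta)\le\frac Cn,\qquad|c_l(t,\eta)-c_l(t,\bar\xi_t)|\le\frac Cn\|\eta-\bar\xi_t\|_\infty.\tag{21}$$

*Step 3: concentration.* Let $e_t=\|\xi_t-\bar\xi_t\|_\infty$ and $\tau=\inf\{t:e_t>r\}\wedge T$. All coefficients are bounded up to $\tau$, so $d\hat Q=D_\tau\,dP$ is a probability. Under $\hat Q$, up to $\tau$, the process $N_l$ has a bounded intensity $\hat\mu_{l,t}=\mu_l(t)+O(e_{t-})$.

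We use the martingale Bernstein inequality [van de Geer (1995)]. A martingale starting at zero, with jumps at most $J$ and predictable variation at most $V$, ever exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2V+2Jz))$.

Apply it to the integrals against $dN_l-\hat\mu_l\,dt$, summed over $l$ and stopped at $\tau$, of the following integrands:

- $1/n$;
- $c_l$;
- each coordinate of $g_l(s-\cdot)$, with $s$ on a uniform grid of $n$ points.

There are $O(n^2)$ such martingales, each with $J,V=O(1/n)$. Put $\varrho=\sqrt{\log n/n}$. All of them stay below $C\varrho$ in absolute value on an event $\mathcal A\in\mathcal F_\tau$ with $\hat Q(\mathcal A)\ge1-1/n$.

On $\mathcal A$ there are $O(n)$ jumps, so the Lipschitz condition extends the bound from the grid to all $s$. Hence $e_t\le C\varrho+C\int_0^te_s\,ds$ for $t\le\tau$, and so $e_t\le C\varrho$. For large $n$ this forces $\tau=T$. By (21), on $\mathcal A$,

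$$|\Theta-\Theta_0|\le C\varrho,\qquad\text{where }\Theta_0=\sum_l\int_0^Tc_l(t,\bar\xi_t)\mu_l(t)\,dt\le C .$$

Since $E[D_T]\le1$, we have $E[D_T;\mathcal A^c]\le1/n$. Recall also that $\Theta\ge0$. Put $\Theta_1=E[D_T(\Theta-\Theta_0);\mathcal A]$. For $\beta=1$ and $\beta=1/\gamma$, Taylor's formula gives

$$\log E\big[D_Te^{-\beta\Theta}\big]=-\beta(\Theta_0+\Theta_1)+O(\varrho^2).$$

The leading terms cancel in (20). ∎

### 5.3. A one-sector example

Let $m=n$, $\Sigma=\sigma_0^2I$, $\mathcal K=[0,1]^n$ and $k_l=0$. A jump of type $i$ lowers asset $i$ by the fraction $J\in(0,1)$, and $h_{jl}(t)=(\beta/n)e^{-\alpha t}$ with $\beta>0$. The baselines are common constants with $Jb<\rho<\gamma\sigma_0^2$.

By uniqueness, the solution of (9) is the same for every asset and every $n$. It solves

$$\dot{\bar\lambda}=\alpha(b-\bar\lambda)+\beta\bar\lambda y,\qquad\dot p=\alpha p-\beta(y-1),\qquad\bar\lambda(0)=b,\quad p(T)=0 .$$

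Here $y=(1-J\bar\omega)^{-a}e^p$, and $\bar\omega$ is the positive part of the root in $(-\infty,1/J)$ of

$$\rho-\gamma\sigma_0^2\omega=J\bar\lambda e^p(1-J\omega)^{-\gamma}.\tag{22}$$

The planar system conserves $\alpha(b-\bar\lambda)p+\beta\mathcal H/n$, so it can be solved by quadrature.

Every jump is a loss for a long investor, so $y\ge1$. If $p(0)$ were zero, we would have $y\equiv1$ and $\bar\omega\equiv0$, contradicting (22) at $t=0$. Thus $p(0)>0$. By (18), the exact optimal initial weight converges to $\bar\omega(0)$, which is strictly below the myopic weight obtained with $p=0$.

Under $Q$, $\lambda_t$ converges in probability to $\bar\lambda(t)$. For the myopic rule $\Omega(\zeta_t,0)$, the last term of (13) is therefore of order $n$. The myopic rule thus loses at least $cn$ for large $n$. The fixed plan loses $O(1)$, and the rolling plan loses $O(\log n/n)$ whenever $\bar\omega$ stays positive.

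As $n\to\infty$, the jumps in this market become independent Poisson processes with deterministic intensity [Delattre, Fournier and Hoffmann (2016)]. In that limiting market the myopic rule is optimal, so passing to the limit first gives the wrong portfolio. A jump changes each firm's prospects by order $1/n$, but the investor holds all $n$ firms.

## 6. Limits to tractability

The error terms of Theorems 1 and 2 reflect a real computational obstacle.

**THEOREM 4.** *Fix $\gamma>1$. There are constants $c,C>0$, depending only on $\gamma$, for which the following problems are NP-hard.*

(i) *For any fixed $\varepsilon\in\{1/2,1/4,1/8,\dots\}$: given an $\varepsilon$-granular market, compute $\mathcal C^*$ within $c\,\varepsilon M$.*

(ii) *For any fixed $\varepsilon_0>0$: given an $\varepsilon$-granular market with $\varepsilon\le\varepsilon_0$ and $\varepsilon\sqrt M\le C$, and an asset exposed to a single jump type $l$ with $d_l\le C$, distinguish whether its optimal weight (5) at time $0$ is at least $c$ or at most $-c$.*

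*Both hold for markets with rational data, diagonal $\Sigma$, $\mathcal K=[-1,1]^n$, $k_l=0$, constant $b$ and $h$, piecewise linear $\rho$ and an acyclic excitation network.*

The proof occupies the rest of this section.

### 6.1. The market

Consider Boolean formulas with three literals per clause and five occurrences per variable. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a fraction $1-\delta_0$ of the clauses can be satisfied [Feige (1998)].

Form a graph whose $v$ vertices are the occurrences of literals. Join two vertices if they share a clause or contradict each other. Degrees lie between 2 and 6, so there are at most $3v$ edges. The independence number $I$ is the largest number of clauses that can be satisfied together. With $z_*=I/v$, it is therefore NP-hard to distinguish

$$z_*=1/3\qquad\text{from}\qquad z_*\le(1-\delta_0)/3.\tag{23}$$

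By taking disjoint copies, we may assume that $v$ exceeds any given constant.

Let $T=1$, and let $L\le v$ be a power of 2. Let $K$ and $K_1=C_1K$ be large integers, to be chosen. Constants $c,C$ and implied constants depend only on $\gamma$ unless they carry the subscript $K$. There are four kinds of jump type.

- *Sources.* Each vertex $i$ and each edge $e$ has a type with intensity 1 that moves no price. Let $x_i$ and $x_e$ be their counts so far. Put $\pi=\sum_ix_i$, and $r_e=x_i+x_{i'}+x_e-1$ for $e=\{i,i'\}$.
- *A trigger.* Type $0$ has intensity $1/v$ and count $x_0$.
- *A probe.* This type has intensity $K(v+\pi+x_0)$.
- *Tests.* Split the edges into blocks of size $L$, the last possibly smaller. Let $U$ be an $L\times L$ Hadamard matrix, so that its entries are $\pm1$ and its columns are orthogonal. For each block, stack $(\mathbf{11}'+U)/2$ and $(\mathbf{11}'-U)/2$ into a 0–1 matrix $S$, keeping one column per edge. Each row $j$ gives a type with intensity $K_1\big(6L+\sum_eS_{je}(r_e+1)\big)$.

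There are at most $4v$ sources and $8v$ tests. The market is $(1/L)$-granular.

Each type other than a source has its own asset, whose price is halved when that type jumps. The asset has drift $\lambda^\circ/2$ and independent Brownian variance $V$, given by

| Asset | $\lambda^\circ$ | $V$ |
|---|---|---|
| test $j$ | $K_1\big(6L+\min(Kt,1)\sum_eS_{je}\big)$ | $K_1L$ |
| probe | $3Kv$ | $3Kv$ |
| trigger | $\chi/v$ | $\chi/v$ |

The rational constant $\chi>0$ will depend only on $K$ and $\gamma$. At intensity $\lambda$, an asset offers the *gain rate*

$$\max_{|\omega|\le1}\Big\{\frac{\lambda^\circ\omega}2-\frac{\gamma V\omega^2}2-\lambda\psi(\omega)\Big\}\ge0,\qquad\psi(\omega)=\frac{(1-\omega/2)^{-a}-1}a .$$

When $V=\lambda^\circ$, the maximizer is a function $w(\lambda/\lambda^\circ)$. By the first-order condition, $w$ is Lipschitz and nonincreasing, and strictly decreasing on $[0,1]$. Also $w(s)$ has the sign of $1-s$.

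The probe's gain rate is therefore $KvF((\pi+x_0)/v)$, where $F\ge0$ is convex and $F'(z)=-\psi(w((1+z)/3))$. The derivative $F'$ is bounded and Lipschitz. On $[0,1]$ it is negative and strictly increasing.

### 6.2. The gain rate

We have $\omega/2\le\psi(\omega)\le\omega/2+C\omega^2$. So the gain rate of a test with $\lambda-\lambda^\circ=z$ lies between

$$c\min\Big(\frac{z^2}{K_1L},|z|\Big)\qquad\text{and}\qquad\frac{z^2}{8K_1L}.\tag{24}$$

For $t\ge1/K$, the deviations $z$ in a block form the vector $K_1Sr$, and $|Sr|_2^2\ge L|r|_2^2/2$. The function $s\mapsto\min(s/L,\sqrt s)$ is subadditive. Hence the tests of the block offer at least

$$cK_1\min\big(|r|_2^2,\sqrt L\,|r|_2\big)\ge cK_1|r|_1 .$$

The last step uses that $r$ is an integer vector with at most $L$ entries.

Next, $\pi\le I+\sum_e|r_e|$. To see this, repeatedly lower by one a positive count at an endpoint of an edge with $x_i+x_{i'}\ge2$. Each step reduces $\sum_e(x_i+x_{i'}-1)^+$, which starts at no more than $\sum_e|r_e|$. The procedure ends at the indicator of an independent set.

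Let $\mathcal G_t(\theta)$ be the total gain rate of the tests and the probe when $x_0=\theta$. If $C_1$ is large enough, then

$$\mathcal G_t(0)\ge KvF(z_*)+cK|\pi_t-I|\qquad\text{for }t\ge1/K.\tag{25}$$

For $\pi\le I$, this follows from $F'\le F'(1/3)<0$ on $[0,z_*]$. For $\pi>I$, the tests offer at least $cK_1(\pi-I)$, while the probe's rate falls by at most $CK(\pi-I)$.

### 6.3. The value and the hedging term

For $\theta=0,1$, put $\mathcal Z(\theta)=E\exp(-a\int_0^1\mathcal G_t(\theta)\,dt)$. We claim that

$$u(0,\xi+\theta g_0)=\log\mathcal Z(\theta)+O_K(1/v).\tag{26}$$

Given the paths of the sources and the trigger, the test and probe returns have independent increments and bounded coefficients. Myopic weights are then optimal for these assets, and they earn the integrated gain rate.

For the upper bound in (26), use those weights and hold none of the trigger asset. Each trigger jump changes the gain rate by at most $CK$, and $E[e^{CKx_0}]=e^{O_K(1/v)}$ at time 1. For the lower bound, restrict the expectation to the event that the trigger never jumps. This event has probability $e^{-1/v}$, and on it the trigger asset offers a gain rate of at most $\chi/v$. This proves (26).

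To bound $\mathcal Z(0)$ from below, take the indicator of a maximum independent set and choose $x_e\in\{0,1\}$ so that $r=0$. Consider the event that the sources reach these counts by time $1/K$ and never jump again. Its probability is at least $\exp(-Cv\log K)$.

Given this event, the jump times are independent and uniform on $[0,1/K]$. Each test intensity then has mean $\lambda^\circ$ and variance at most $6K_1^2L$. By (24), the expected total gain before time $1/K$ is at most $Cv$. Afterwards the gain rate is exactly $KvF(z_*)$. Jensen's inequality gives the first bound below, and (25) gives the second:

$$-aKvF(z_*)-Cv\log K\le\log\mathcal Z(0)\le-aKvF(z_*)+Cv.\tag{27}$$

Let $\tilde P$ have density $\exp(-a\int_0^1\mathcal G_t(0)\,dt)/\mathcal Z(0)$, and put $\mathcal D=\int_{1/K}^1|\pi_t-I|\,dt$. By (25) and (27), for a large enough constant $C_2$,

$$\tilde P\big(\mathcal D>C_2v(\log K)/K\big)\le e^{-v}.$$

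The integral $\int_0^1(\mathcal G_t(1)-\mathcal G_t(0))\,dt$ is bounded in absolute value by $CK$. Since $F'$ is bounded and Lipschitz, it also equals $KF'(z_*)+O(1+K(\mathcal D+1)/v)$. The ratio $\mathcal Z(1)/\mathcal Z(0)$ is the $\tilde P$-mean of the exponential of $-a$ times this integral. For $v$ large in terms of $K$, (26) and (27) now give

$$\mathcal C^*=v\big(KF(z_*)+O(\log K)\big),\qquad p_0^*(0,\xi)=-aKF'(z_*)+O(\log K).\tag{28}$$

### 6.4. Completion of the proof

Both $F$ and $-F'$ are strictly decreasing on $[0,1/3]$. We can therefore fix $K$ and $\chi$ so that (28) separates the two cases of (23) in two ways:

- the ranges of $\mathcal C^*$ are at least $3v$ apart;
- $e^{p_0^*}\le\chi/2$ in the first case, and $e^{p_0^*}\ge2\chi$ in the second.

By (5), the optimal initial weight of the trigger asset is $w(e^{p_0^*}/\chi)$. It is at least $w(1/2)>0$ in the first case and at most $w(2)<0$ in the second.

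It remains to bound $M$ and $d_0$. By (14) and (28), for any set of types,

$$\sum_l\int_0^1\mu_l\,dt\le2\sum_l\int_0^1\bar\lambda_l\,dt+C_Kv .$$

Applied to the sources and the trigger, this bounds their expected count in the stress scenario by $C_Kv$. Each of their jumps raises the total intensity by at most $C_KL$, and the probe's intensity by at most $K$. Applying the inequality again gives $M\le C_KLv$ and $\int\mu_{\rm probe}\,dt\le C_Kv$. Hence $d_0\le v^{-1}\int\mu_{\rm probe}\,dt\le C_K$.

For (i), take $L=1/\varepsilon$. Then $\varepsilon M\le C_Kv$, so an error of $\varepsilon M/C_K$ decides (23). For (ii), take $v/2<L\le v$ and $\varepsilon=1/L$. Then $\varepsilon^2M\le2C_K$, and $\varepsilon\le\varepsilon_0$ for large $v$. The construction takes polynomial time. ∎

## 7. Conclusions

When contagion is carried by many small shocks, an investor with $\gamma>1$ can use the portfolio formula for Lévy jumps after one correction. Each intensity is multiplied by a factor that accounts for the cascade the jump would start. These factors come from a convex deterministic problem whose number of unknown functions grows linearly with the size of the market. The correction can remain of order one even when the intensities become deterministic. Unless P = NP, no polynomial-time method improves our bound on the value by more than a constant factor over all granular markets.

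Several cases lie outside these results.

1. We use $\gamma>1$ in an essential way, both for the convexity of $\Phi$ and for the direction of Jensen's inequality in (10). We also do not treat intermediate consumption.
2. A market-wide crash that multiplies many intensities at once is not granular. A model with a few such shocks and many small ones would need a further idea.
3. The markets of Section 6 are acyclic, but a single jump has many children, so $\kappa$ is large. Better polynomial-time approximations may exist when $\kappa<1$.

## REFERENCES

Aït-Sahalia, Y., Cacho-Diaz, J. and Hurd, T. R. (2009). Portfolio choice with jumps: A closed-form solution. *Ann. Appl. Probab.* **19** 556–584.

Aït-Sahalia, Y., Cacho-Diaz, J. and Laeven, R. J. A. (2015). Modeling financial contagion using mutually exciting jump processes. *Journal of Financial Economics* **117** 585–606.

Aït-Sahalia, Y. and Hurd, T. R. (2016). Portfolio choice in markets with contagion. *Journal of Financial Econometrics* **14** 1–28.

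Bielecki, T. R., Mastrolia, T. and Yan, H. (2026). Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. arXiv:2608.19151.

Charikar, M., Newman, A. and Nikolov, A. (2011). Tight hardness results for minimizing discrepancy. In *Proc. 22nd ACM–SIAM Symposium on Discrete Algorithms* 1607–1614.

Delattre, S., Fournier, N. and Hoffmann, M. (2016). Hawkes processes on large networks. *Ann. Appl. Probab.* **26** 216–261.

Dupuis, P., Laschos, V. and Ramanan, K. (2018). Exit time risk-sensitive control for systems of cooperative agents. arXiv:1807.06484.

Feige, U. (1998). A threshold of ln n for approximating set cover. *J. ACM* **45** 634–652.

Fleming, W. H. (1971). Stochastic control for small noise intensities. *SIAM J. Control* **9** 473–517.

Guasoni, P. and Robertson, S. (2012). Portfolios and risk premia for the long run. *Ann. Appl. Probab.* **22** 239–284.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* **11** 493–503.

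Khabou, M. and Talbi, M. (2025). Markov approximation for controlled Hawkes jump-diffusions with general kernels. arXiv:2507.11294.

Lacker, D., Mukherjee, S. and Yeung, L. C. (2022). Mean field approximations via log-concavity. arXiv:2206.01260.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge Univ. Press, Cambridge.

Li, J., Wang, C. and Xi, F. (2026). Dynamic programming and near-optimal feedback control for Hawkes jump-diffusions. arXiv:2612.34616.

Moehle, N. (2021). Risk-sensitive model predictive control. arXiv:2101.11166.

Nutz, M. (2012). The Bellman equation for power utility maximization with semimartingales. *Ann. Appl. Probab.* **22** 363–406.

Shen, Y. and Zou, B. (2022). Mean-variance portfolio selection in contagious markets. *SIAM J. Financial Math.* **13** 391–425.

Sun, F., Wang, W. and Yan, K. (2026). Optimal credit portfolio and consumption with regime switching and default contagion. arXiv:2607.10542.

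van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23** 1779–1801.

Whittle, P. (1990). *Risk-Sensitive Optimal Control*. Wiley, Chichester.
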